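# Metastable states and the sharp dynamical threshold of the Stochastic Ising Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Stochastic Ising Block Model, communities are inferred from equilibrium samples of an Ising model on a stochastic block model graph. We ask when local updates can reach that equilibrium. We study Glauber dynamics whose interaction is $\beta$ times the adjacency matrix, centered by the mean edge probability. We assume two equal communities, edge probabilities $q<p\le 1/2$ with $np=\Omega(\log n)$, and a diverging signal-to-noise ratio $\Lambda=n(p-q)/(2\sqrt d)$, where $d$ is asymptotically the variance of a degree.

We prove that recovery from the worst initial state has a sharp threshold at $\beta_c=\log\Lambda/(2h^*\sqrt d)$, where $h^*\approx0.3513$. Below $\beta_c$, provided $\beta n(p-q)\to\infty$, the dynamics labels all but $o(n)$ vertices correctly in polynomial time from every start. Above $\beta_c$, some starts stay uncorrelated with the communities for time $e^{\Omega(n/\Lambda)}$. We also find the exact exponential growth rate of the number of small eigenvalues of the generator throughout this phase. At logarithmic degree, strictly above the exact recovery threshold, the fast phase has exactly two small eigenvalues, mixes up to a global sign, and gives exact recovery by a majority vote along one trajectory.

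## I. Introduction

The stochastic block model (SBM) splits $n$ vertices into two hidden communities, and joins two vertices with probability $p$ inside a community and $q$ across. For $p=a\log(n)/n$ and $q=b\log(n)/n$, exact recovery from the graph is possible when $\sqrt a-\sqrt b>\sqrt2$ and impossible when $\sqrt a-\sqrt b<\sqrt2$ [ABH16, MNS16].

Ye [Ye20] placed an Ising model on this graph, with attraction along edges and weak repulsion along non-edges, and called the result the Stochastic Ising Block Model (SIBM). He showed that at constant inverse temperature $\beta$, with enough repulsion, boundedly many equilibrium samples determine the communities. In his motivating example the samples are polls of residents who are influenced by their friends.

That example presumes that the residents reach equilibrium. Residents who revise their opinions one at a time perform Glauber dynamics, which is also the standard Markov chain for community detection. So we ask at which temperatures this chain finds the communities from every initial state.

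We answer the question when the repulsion cancels the average attraction, the degrees are at least logarithmic, and the signal-to-noise ratio $\Lambda$ diverges. The answer involves the function
$$w(h):=\log2+\max_{s\in\mathbb R}\big[\log\Phi(s-h)-s^2/2\big],\tag{1}$$
where $\Phi$ is the standard normal distribution function. It is continuous and strictly decreasing, with $w(0)\approx0.1992$ and a unique root $h^*\approx0.3513$.

The threshold is $\beta_c=\log\Lambda/(2h^*\sqrt d)$. It exceeds the usual high-temperature scale $1/\sqrt d$ by a diverging factor. At $\beta=\kappa\beta_c$ with $\kappa>1$, the generator has
$$\exp\big(n\,w(h^*/\kappa)+o(n)\big)$$
small eigenvalues. In the regime of [Ye20] we have $\beta_c\to0$. Thus every constant $\beta$ gives $e^{(w(0)+o(1))n}$ slow modes, although the equilibrium measure is concentrated near only two configurations.

**Related works:** Jerrum and Sorkin [JS98] proved that a closely related Metropolis chain finds the planted bisection from a random start when $p-q\ge n^{-1/6+\epsilon}$, and asked about smaller separations. Liu, Mohanty, Raghavendra, Rajaraman and Wu [LMRRW24] proved weak recovery from every start at a sufficiently large constant signal, with $\beta$ of order $1/\sqrt d$. Fast convergence at low temperature is known from biased starts, on random regular graphs [GSS25, LS26] and in the spiked Wigner model [PS26].

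The function $w$ comes from counts of local optima in spin glasses [TE80, TA88]. Minzer, Sah and Sawhney [MSS23] identified $h^*$ as the largest normalized margin of a bisection of $G(n,1/2)$. Dandi, Gamarnik and Zdeborová [DGZ23] treated sparse graphs, allowing a vanishing fraction of exceptional vertices. Both build on [GL18], and both rely on numerical verification. We need a different statement, with two edge variances, only $o(n/\sqrt d)$ exceptions, and a count for every $h\in(0,h^*)$. We therefore prove it from scratch.

Sellke [Sel25] used gapped configurations to prove slow mixing of the Sherrington–Kirkpatrick model at sufficiently low temperature, and our traps follow this idea. Defining metastable states through small eigenvalues goes back to [GS98, BK01].

**Organization of the paper:** Section II states the results and Section III explains the threshold. Sections IV–VIII contain the proofs, and Section IX lists open questions. A bivariate normal inequality is proved in the Appendix.

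## II. Problem setup and main results

**Definition 1 (SBM).** Let $n$ be even and let $X\in\{\pm1\}^n$ satisfy $\sum_iX_i=0$. The graph $G$, with adjacency matrix $A$, contains each pair $\{i,j\}$ independently, with probability $p$ if $X_i=X_j$ and $q$ otherwise. Put
$$d:=\frac n2\big(p(1-p)+q(1-q)\big),\qquad \Lambda:=\frac{n(p-q)}{2\sqrt d},\qquad \beta_c:=\frac{\log\Lambda}{2h^*\sqrt d}.$$

Throughout the paper we assume that, for a constant $c_0>0$,
$$0\le q<p\le 1/2,\qquad np\ge c_0\log n,\qquad \Lambda\to\infty.\tag{2}$$

**Definition 2 (Ising measure and Glauber dynamics).** For $\beta=\beta_n>0$, let
$$\pi(\sigma)\propto\exp\Big(\beta\sum_{i<j}\Big(A_{ij}-\frac{p+q}2\Big)\sigma_i\sigma_j\Big),\qquad\sigma\in\{\pm1\}^n.$$
In the Glauber dynamics $(\sigma_t)$, each spin is resampled at rate one from its conditional law under $\pi$. Write $P_\sigma$ for the law of the chain started at $\sigma$, and $\mathcal L$ for its generator. Let $\mathcal N(\theta)$ be the number of eigenvalues of $-\mathcal L$ in $[0,\theta]$, counted with multiplicity.

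At logarithmic degree, $\pi$ is the measure of [Ye20] with edge coupling $(1-o(1))\beta$ and repulsion parameter $\alpha=\frac{a+b}2\beta$. One unit of time corresponds to about $n$ updates. The overlap with the communities is $m(\sigma):=\langle\sigma,X\rangle/n$. The abbreviation w.h.p. means with probability $1-o(1)$ over $G$.

**Main Problem:** *For which $\beta$ does the dynamics approach $\pm X$ in polynomial time from every start? When it does not, how many slow modes does it have?*

**Theorem 1.** *Assume (2) and fix $\epsilon\in(0,1/2)$. There is $c>0$ such that the following hold w.h.p.*

*(i) If $\beta n(p-q)\to\infty$ and $\beta\le(1-\epsilon)\beta_c$, then for every $\sigma$ and every $t\ge n\Lambda^3$,*
$$P_\sigma\big(|m(\sigma_t)|\ge1-\epsilon\big)\ge1-e^{-cn}.$$

*(ii) If $\beta\ge(1+\epsilon)\beta_c$, then there is a $\sigma$ with*
$$P_\sigma\big(|m(\sigma_t)|\le1/\Lambda\ \text{ for all }t\le e^{cn/\Lambda}\big)\ge1-e^{-cn/\Lambda}.$$

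**Theorem 2.** *Assume (2), and let $\beta/\beta_c\to\kappa\in(1,\infty]$. Let $\theta=\theta_n\le1/\Lambda$ satisfy $\log(1/\theta)=o(n/\Lambda)$. Then, in probability,*
$$\frac1n\log\mathcal N(\theta)\to w(h^*/\kappa).$$

The limit does not depend on the cutoff $\theta$ within this wide range. In the regime of [Ye20] we can say more about the fast phase.

**Theorem 3.** *Let $p=a\log(n)/n$ and $q=b\log(n)/n$, with constants $a>b>0$ satisfying $\sqrt a-\sqrt b>\sqrt2$. Then $\beta_c\sim\log\log n/\big(h^*\sqrt{8(a+b)\log n}\big)$. Suppose that $\beta\log n\to\infty$ and that $\beta\le(1-\epsilon)\beta_c$ for a fixed $\epsilon>0$. Let $t_0=2n\Lambda^3=O(n\log^{3/2}n)$. W.h.p., the following hold uniformly over the initial state.*

*(i) The law of $\sigma_{t_0}$ times an independent uniform sign is within $o(1)$ of $\pi$ in total variation. Moreover, $\mathcal N(n^{-2})=2$.*

*(ii) The coordinatewise majority of $\sigma_{t_0+4j\log n}$, $1\le j\le\log n$, equals $X$ or $-X$ with probability $1-o(1)$.*

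**Notation.** The constants $c,C>0$ do not depend on $n$. Note that $np\le4d$ and $\Lambda\le2\sqrt d\le\sqrt n$. Let $\hat\beta:=\beta\sqrt d$ and $W:=(A-EA)/\sqrt d$. Then $\pi(\sigma)\propto e^{\sigma^TJ\sigma/2}$, where
$$J=\hat\beta\Big(\frac\Lambda n(XX^T-I)+W\Big).$$
The field at $i$ is $H_i:=(J\sigma)_i$. We set $z_i(\sigma):=\sigma_i(W\sigma)_i$, and define the *gap* at $i$ by
$$g_i(\sigma):=\sigma_iH_i/\hat\beta=z_i(\sigma)+\Lambda m(\sigma)\sigma_iX_i-\Lambda/n.\tag{3}$$
Let $\mathcal B(h,\delta)$ be the set of $\sigma$ for which at most $\delta n$ vertices have $g_i(\sigma)<h$. By [LR15, Theorem 5.2] and the Chernoff bound, w.h.p.
$$\|W\|\le C\qquad\text{and}\qquad\max_i\deg_i\le Cd.\tag{4}$$

## III. Sketch of the proof

### A. Why is $\beta_c$ the threshold?

Take a configuration with zero overlap and all gaps at least $h$. Heat flips roughly a fraction $e^{-2\hat\beta h}$ of its spins. If these spins align with $X$, then by (3) they shift every gap by about $\Lambda e^{-2\hat\beta h}$.

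The configuration should therefore survive when $2\hat\beta h>\log\Lambda$ and melt otherwise. At $\beta=\kappa\beta_c$ this condition reads $h>h^*/\kappa$. There are about $e^{nw(h)}$ configurations with gap $h$, so survivors exist when $\kappa>1$.

### B. Melting

The noise interaction $\hat\beta W$ has diverging norm, so we do not try to show that it mixes. We integrate by parts in the direction $X$. This gives an inequality of Hardy type, which bounds the Dirichlet form from below by a potential. The potential is positive outside $\mathcal B(h,\delta)$ whenever $2\hat\beta h\le(1-\epsilon)\log\Lambda$.

### C. Survival

Exceptional vertices can also align with $X$. A trap must therefore have $o(n/\Lambda)$ of them, and $\Lambda$ may be of order $\sqrt d$. The usual comparison with Gaussian couplings has error $n/\sqrt d$, which is just too large. We cancel its leading term by pairing vertices of opposite spin, which leaves an error $n\,d^{-1+o(1)}$. The second moment and concentration arguments are then carried out at this precision.

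## IV. At most $e^{nw(h)+o(n)}$ configurations away from $\pm X$ have gap $h$

Let $c(i)\in\{1,2\}$ be the community of $i$. For $i\ne j$ we have $\operatorname{Var}W_{ij}=\frac2nK_{c(i)c(j)}$, where
$$K=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix}\quad\text{for some }\lambda\in[0,1].$$
Let $\Gamma$ be a symmetric matrix with independent centered Gaussian entries. It has these variances off the diagonal and variance $\frac4nK_{11}$ on it. If a set $I$ contains a fraction $x_c$ of community $c$, then comparing covariances gives
$$\Big(\sum_{j\in I}\Gamma_{ij}\Big)_{i\in I}\overset{d}=\Big(\sqrt{(Kx)_{c(i)}}\,Z_i+\zeta_{c(i)}\Big)_{i\in I},\qquad\zeta=\sqrt{2/n}\,K^{1/2}\xi.\tag{5}$$
Here the $Z_i$ and the two coordinates of $\xi$ are independent standard normals.

Write $W^\sigma_{ij}=\sigma_i\sigma_jW_{ij}$. The row sums of $W^\sigma$ are the $z_i(\sigma)$.

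**Lemma 1.** *Let $\Psi>0$ be a smooth function of a symmetric matrix. Suppose that its partial derivatives of each order $j\le6$ are bounded in absolute value by $L^j\Psi$, where $1\le L\le d^{1/6}$. Let $\mathcal D=|\log E\Psi(W^\sigma)-\log E\Psi(\Gamma)|$.*

*(a) For every $\sigma$, we have $\mathcal D\le CnL^3/\sqrt d$.*

*(b) Suppose that all but at most four vertices are grouped into pairs $\{i,i'\}$ such that $c(i)=c(i')$, $\sigma_i=-\sigma_{i'}$, and $\Psi$ is invariant under exchanging the indices $i$ and $i'$. Then $\mathcal D\le CnL^6/d$.*

*Proof.* We use Lindeberg's method, replacing one entry at a time. Moving an entry by $x$ changes $\Psi$ by a factor of at most $e^{L|x|}$. By Taylor's formula, inserting the whole Gaussian diagonal changes $\log E\Psi$ by $O(L^2)$, which is within both bounds.

An off-diagonal entry $W^\sigma_e$ is bounded by $d^{-1/2}$ and has variance at most $2/n$. Let $\kappa_e=O(1/(n\sqrt d))$ be its third moment. With the other entries fixed, Taylor's formula gives
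$$E\Psi(W^\sigma_e)-E\Psi(\Gamma_e)=\frac{\kappa_e}6E\,\partial_e^3\Psi(\Gamma_e)+O\Big(\frac{L^4}{nd}\Big)E\Psi(\Gamma_e).\tag{6}$$
Each replacement thus multiplies $E\Psi$ by $1+O(L^3/(n\sqrt d))$, which proves (a). In the same way, a replacement changes the expectation of any third derivative of $\Psi$ by $O(L^6/(n\sqrt d))E\Psi$.

For (b), let $E_j$ denote expectation after all entries touching the first $j$ pairs have been replaced. Passing from $E_{j-1}$ to $E_j$ replaces at most $2n$ entries. Since $L^3\le\sqrt d$, the intermediate values of $E\Psi$ are within a constant factor of each other. Summing (6) over these entries gives
$$E_{j-1}\Psi=\big(1+O(L^6/d)\big)E_j\Psi+\sum_e\frac{\kappa_e}6E_j\,\partial_e^3\Psi.$$

Now negate $\sigma$ on the $j$th pair $\{i,i'\}$. This amounts to exchanging $i$ and $i'$, so it leaves $E_{j-1}\Psi$ unchanged. It does not affect $E_j$. It reverses the sign of every $\kappa_e$ in the sum except the one with $e=\{i,i'\}$, whose term is $O(L^6/d)E_j\Psi$.

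Averaging the two identities gives $E_{j-1}\Psi=(1+O(L^6/d))E_j\Psi$. After the last pair only $O(1)$ entries remain, and (b) follows. ∎

**Proposition 1.** *For every $h\in\mathbb R$ and $\epsilon>0$ there is $\delta>0$ such that, w.h.p., at most $e^{n(w(h)+\epsilon)}$ configurations in $\mathcal B(h,\delta)$ satisfy $|m(\sigma)|\le1-\epsilon$.*

*Proof.* Assume (4), let $\delta\le\epsilon/4$, and let $\sigma$ be such a configuration. By symmetry we may take $m=m(\sigma)\ge0$.

At least $\epsilon n/2$ vertices have $\sigma_i\ne X_i$. By (3), at least $\epsilon n/4$ of them have $z_i\ge\Lambda m+h$. Since $\sum_iz_i^2\le Cn$, we get $\Lambda m\le C'$ and $\sum_ig_i^2\le C'n$, where $C'$ depends on $h$ and $\epsilon$.

Let $\chi(z)=(1+e^{-L(z-h+\eta)})^{-1}$, with constants $\eta\in(0,1)$ and $L\ge1$. Applying Cauchy–Schwarz on the exceptional vertices gives
$$\prod_i\chi(g_i)\ge\exp\big(-n(e^{-L\eta}+C''L\sqrt\delta)\big).\tag{7}$$

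We next bound the mean of this product for a fixed $\sigma$ with $\Lambda|m|\le C'$. By Lemma 1(a), we may replace $W^\sigma$ by $\Gamma$ at a cost $e^{o(n)}$. The deterministic shifts $g_i-z_i$ have average $\Lambda m^2-\Lambda/n=o(1)$.

The function $\bar\chi(s)=E\chi(Z_1+s)$ is log-concave and is at most $\Phi(s-h+2\eta)+e^{-L\eta}$. By (5) and Jensen's inequality, the mean of the product is at most
$$e^{o(n)}\,E\,\bar\chi\big(\tfrac{\zeta_1+\zeta_2}2+o(1)\big)^n.$$
Since $\frac{\zeta_1+\zeta_2}2\sim N(0,1/n)$, this is at most
$$\exp\Big(n\max_s\Big[\log\big(\Phi(s-h+3\eta)+e^{-L\eta}\big)-\frac{s^2}2\Big]+o(n)\Big).$$
Sum over the at most $2^n$ configurations, and use (7) and Markov's inequality. The result follows on taking $\eta$ small, then $L$ large, then $\delta$ small. ∎

## V. The dynamics quickly leaves configurations without a gap

In this section $G$ is fixed and satisfies (4), and $E_\pi$ denotes expectation under $\pi$. Put
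$$s_i=\cosh^{-2}H_i,\qquad S=\sum_is_i,\qquad B=1+\hat\beta^2,$$
and let $\partial_if=\frac12(f|_{\sigma_i=1}-f|_{\sigma_i=-1})$. The Dirichlet form of the dynamics is $\mathcal E(f)=\sum_iE_\pi[s_i(\partial_if)^2]$.

**Lemma 2.** *If $\beta\le1$, then every $f$ satisfies*
$$E_\pi\Big[f^2\Big(\frac{\hat\beta\Lambda}nS^2-CBS\Big)\Big]\le CBn\,\mathcal E(f).\tag{8}$$
*For all $\beta>0$ and $h>0$, the count $U=|\{i:g_i<-h\}|$ satisfies*
$$E_\pi\big[f^2\big(U-2\min(S,4ne^{-2\hat\beta h})\big)\big]\le4\,\mathcal E(f).\tag{9}$$

*Proof.* Let $F=\sum_iX_i(\sigma_i-\tanh H_i)$, a statistic of the kind used for pseudolikelihood in [Cha07]. Let $\sigma^i$ be $\sigma$ with spin $i$ flipped. We use the identities
$$E_\pi[(\sigma_i-\tanh H_i)u]=E_\pi[s_i\partial_iu],\qquad\partial_i(uv)=u(\sigma)\partial_iv+v(\sigma^i)\partial_iu.$$
Applied to $f^2F$, they give
$$E_\pi[f^2(F^2+Q)]=\sum_iX_iE_\pi\big[s_iF(\sigma^i)\,\partial_i(f^2)\big],\qquad Q:=-\sum_iX_is_i\partial_iF.\tag{10}$$

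By (4), $\sum_jJ_{ij}^2\le C\hat\beta^2$ for every $i$. Hence $L:=\max_{i,\sigma}|\partial_iF|\le1+\max_i\sum_j|J_{ij}|$ satisfies $L^2\le CBn$. We also have
$$|F(\sigma^i)|\le\min(2n,|F|+2L),\qquad|\partial_i(f^2)|\le2|f\,\partial_if|+2(\partial_if)^2.$$
So the right side of (10) is at most
$$\sum_iE_\pi\big[s_i\big((2|F|+4L)|f\,\partial_if|+4n(\partial_if)^2\big)\big]\le E_\pi[f^2(F^2+S)]+(5n+4L^2)\mathcal E(f).$$
The terms containing $F^2$ cancel, and we obtain $E_\pi[f^2(Q-S)]\le CBn\,\mathcal E(f)$.

Since $|J_{ij}|\le1$, we have $\partial_i\tanh H_j=J_{ij}s_j(1+O(|J_{ij}|))$. Therefore
$$Q\ge-S+\sum_{i,j}J_{ij}(X_is_i)(X_js_j)-C\sum_{i,j}J_{ij}^2s_is_j\ge\frac{\hat\beta\Lambda}nS^2-CBS.$$
The last step uses $\|W\|\le C$ and $\sum_is_i^2\le S$. This proves (8).

For (9), condition on all spins except $\sigma_i$, and suppose that $|H_i|>\hat\beta h$. Let $\pi_-\le\pi_+$ be the conditional probabilities of the disfavored and favored values of $\sigma_i$, and let $f_-,f_+$ be the corresponding values of $f$. Since $s_i=4\pi_+\pi_-$,
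$$\pi_-f_-^2\le2\pi_-f_+^2+8\pi_-(\partial_if)^2\le2s_i(\pi_+f_+^2+\pi_-f_-^2)+4s_i(\partial_if)^2.$$
Take expectations and sum over $i$, noting that $s_i\le4e^{-2\hat\beta h}$ when $|H_i|>\hat\beta h$. ∎

**Proposition 2.** *Fix $h\ne0$, $\delta>0$ and $\epsilon\in(0,1/2)$. Suppose that one of the following holds:*

*(a) $h>0$, $\hat\beta\Lambda\to\infty$, and $2\hat\beta h\le(1-\epsilon)\log\Lambda$;*

*(b) $h<0$ and $\hat\beta\to\infty$.*

*Then for large $n$, every $f$ that vanishes on $\mathcal B(h,\delta)$ satisfies $\mathcal E(f)\ge\frac2\Lambda E_\pi f^2$.*

*Proof.* Case (b) follows from (9) applied with $|h|$, because $U>\delta n$ on the support of $f$.

In case (a) we have $\beta\to0$. Adding (8) and (9) gives
$$E_\pi[f^2V]\le CBn\,\mathcal E(f),\qquad V:=\frac{\hat\beta\Lambda}nS^2-CBS+U.$$
Let $\Theta=\hat\beta\Lambda e^{-2\hat\beta h}/B$. Treating $\hat\beta\le1$ and $\hat\beta>1$ separately shows that $\Theta\to\infty$. A configuration outside $\mathcal B(h,\delta)$ is of one of two kinds.

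- At least $\delta n/2$ vertices have $|g_i|\le h$. Then $S\ge\frac\delta2ne^{-2\hat\beta h}$, so $V\ge(\frac\delta2\Theta-C)BS\ge BS$.
- We have $U\ge\delta n/2$. Minimizing over $S$ gives $V\ge\delta n/2-C^2B^2n/(\hat\beta\Lambda)\ge\delta n/4$.

Since $B\le C\log^2\Lambda$, in both cases $V\ge cBn\Lambda^{\epsilon-1}$. Hence $\mathcal E(f)\ge c\Lambda^{\epsilon-1}E_\pi f^2$. ∎

## VI. At least $e^{nw(h)-o(n)}$ balanced configurations have gap $h$

Let $\Sigma$ be the set of $\sigma$ whose sum over each community lies in $\{-1,0,1\}$. Then $|\Sigma|\ge2^n/n^2$.

**Proposition 3.** *Fix $h\in(0,h^*)$ and $\eta,\epsilon>0$. W.h.p., at least $e^{n(w(h)-\epsilon)}$ configurations $\sigma\in\Sigma$ satisfy $z_i(\sigma)\ge h-\eta$ for all but at most $nd^{-3/4}$ vertices.*

Let $r$ be the maximizer in (1) and put $k=r-h$. With $\phi=\Phi'$, we have
$$r=\phi(k)/\Phi(k),\qquad w(h)=\log(2\Phi(k))-r^2/2.$$
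Let $\Phi_2(s;\omega)$ be the probability that two standard normals with correlation $\omega$ are both at most $s$. The next lemma is proved in the Appendix.

**Lemma 3.** *For each $h\in[0,h^*]$ there is an odd nondecreasing function $D$ on $(-1,1)$ such that, for all $s\in\mathbb R$ and $|\omega|<1$,*
$$\log\frac{\Phi_2(s;\omega)}{\Phi(k)^2}\le\frac{(s+h)^2}{1+\omega}-r^2+\log(1+\omega)-(1-\omega)D(\omega).\tag{11}$$

For $\omega\ge0$ we have $\Phi_2(k;\omega)\ge\Phi(k)^2$. Taking $s=k$ therefore shows that $(1-\omega)D(\omega)\le\log2$ for all $\omega$.

### A. A weighted second moment

Set
$$\varsigma=\frac1{\log d},\qquad\gamma=1-\varsigma^2,\qquad\tilde h=h-\varsigma^2r,\qquad\nu=\frac{\log^{13}d}d,\qquad\mu=\Phi(k)^ne^{-n\gamma r^2/2}.$$
Note that $\log n=o(\nu n)$.

Fix a smooth $\ell:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,h-\eta]$, equals $0$ on $[h-\eta/2,\infty)$, and satisfies $(\ell')^2\le C\ell$. Define
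$$\chi(z)=\Phi\Big(\frac{\sqrt\gamma z-\tilde h}\varsigma\Big),\qquad Z_\sigma=\prod_i\big(\chi(z_i(\sigma))+d^{-2}\big),\qquad Y_\sigma=\sum_i\ell(z_i(\sigma)).$$
Let $Z=\sum_{\sigma\in\Sigma}Z_\sigma$ and $Z'=\sum_{\sigma\in\Sigma}Z_\sigma e^{Y_\sigma}$.

**Lemma 4.** *Each of $EZ$, $EZ'$ and $(EZ^2)^{1/2}$ equals $2^n\mu\,e^{o(\nu n)}$.*

*Proof.* It suffices to bound $EZ$ from below and the other two quantities from above.

*Step 1: Gaussian comparison.* For $1\le j\le6$ we have $|\Phi^{(j)}(y)|\le C(\log d)^{j/2}(\Phi(y)+d^{-2})$. This is seen by treating $y\ge-3\sqrt{\log d}$ and $y<-3\sqrt{\log d}$ separately. So $Z_\sigma$, $Z_\sigma e^{Y_\sigma}$ and $Z_\sigma Z_{\sigma'}$, viewed as functions of $W^\sigma$, satisfy the derivative bounds of Lemma 1 with $L=C\log^2d$.

Divide the vertices into four cells according to $c(i)$ and $\sigma_i\sigma_i'$, taking $\sigma'=\sigma$ for the first moments. The functions above are invariant under permutations within cells. The sum of $\sigma$ over each cell lies in $\{-1,0,1\}$, so the pairing required by Lemma 1(b) exists. We may therefore replace $W^\sigma$ by $\Gamma$ at a cost $e^{o(\nu n)}$.

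*Step 2: First moments.* By (5), the conditional mean of $\chi(z_i)$ given $\xi$ is $\Phi(\sqrt\gamma\zeta_{c(i)}-\tilde h)$. At the point $\xi=r\sqrt{\gamma n/2}\,(1,1)$ it equals $\Phi(k)$. Restricting $\xi$ to the disc of radius $1/n$ around this point gives $EZ_\sigma\ge cn^{-2}\mu$.

For $Z'$, note that $(\chi+d^{-2})e^\ell\le\chi+Cd^{-2}$. By (1),
$$\Phi(s)\le\Phi(k)e^{((s+h)^2-r^2)/2}.$$
The right side is bounded below, so it absorbs the term $Cd^{-2}$ at the cost of a factor $e^{1/d}$. Moreover,
$$(\sqrt\gamma\zeta_c+\varsigma^2r)^2\le\zeta_c^2+\varsigma^2r^2,\qquad\tfrac n4|\zeta|^2\le\tfrac12|\xi|^2.$$
Hence $E[Z_\sigma e^{Y_\sigma}\mid\xi]\le\mu\,e^{n/d+|\xi|^2/2}$. Integrating over $|\xi|\le n$ costs a factor of at most $n^2$. The event $|\xi|>n$ has probability $e^{-n^2/2}$ and is negligible.

*Step 3: Decoupling a pair.* Let $I=\{i:\sigma_i=\sigma'_i\}$ contain a fraction $x_c$ of community $c$. Put
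$$y_c=1-x_c,\qquad\omega_c=x_c-y_c,\qquad\omega'=\gamma K\omega.$$
Let $u_i$ be the sum of $\Gamma_{ij}$ over those $j$ on the same side of $(I,I^c)$ as $i$, and let $v_i$ be the sum over the other side. Then $z_i(\sigma)=u_i+v_i$ and $z_i(\sigma')=u_i-v_i$. The vectors $u_I$, $u_{I^c}$ and $v$ are independent, and
$$Z_\sigma Z_{\sigma'}\le\Psi(u,v):=\prod_i\big(\chi(u_i+v_i)\chi(u_i-v_i)+3d^{-2}\big).$$

Let $\tilde v$ have independent centered Gaussian coordinates with the same variances as $v$. Subtracting the four cell averages from $v$, or from $\tilde v$, leaves a vector $v^\circ$ that is independent of those averages. It has the same law in both cases.

Expanding the product writes $\Psi$ as a sum of functions that are even and log-concave in $v$. By Prékopa's theorem, $E\Psi(u,v)\le E\Psi(u,v^\circ)$.

The partial derivatives of $\log\Psi$ are bounded by $n^3$. With probability at least $n^{-C}$, the cell averages of $\tilde v$ are all at most $n^{-4}$ in absolute value. Thus $E\Psi(u,v^\circ)\le n^CE\Psi(u,\tilde v)$, and the last expectation factors over $I$ and $I^c$.

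*Step 4: The two factors.* Use (5) on $I$. Given $\xi$, a vertex of $I$ in community $c$ contributes
$$\Phi_2(\sqrt\gamma\zeta_c-\tilde h;\omega'_c)+3d^{-2}.$$
Apply (11). The exponential of its right side is at least $c\varsigma^2$, so the term $3d^{-2}$ again costs a factor $e^{1/d}$. Since $1+\omega_c'=2\gamma(Kx)_c+\varsigma^2$, Cauchy–Schwarz gives
$$\frac{(\sqrt\gamma\zeta_c+\varsigma^2r)^2}{1+\omega_c'}\le\frac{\zeta_c^2}{2(Kx)_c}+\varsigma^2r^2.$$
Communities with $x_c=0$ are omitted here. On the remaining ones, the nonnegative matrix $\operatorname{diag}(x_c/(Kx)_c)K$ fixes the positive vector $x$, so its spectral radius is $1$. Consequently
$$\frac n2\sum_c\frac{x_c\zeta_c^2}{2(Kx)_c}\le\frac{|\xi|^2}2.$$

Integrate over $\xi$ as in Step 2. Treat $I^c$ in the same way, with $(y,-\omega')$ in place of $(x,\omega')$. Multiplying the two bounds gives
$$E Z_\sigma Z_{\sigma'}\le\mu^2e^{o(\nu n)}\exp\Big(\frac n2\sum_c\big[x_c\log(1+\omega_c')+y_c\log(1-\omega_c')-(\omega_c-\omega_c')D(\omega_c')\big]\Big).$$

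Since $D$ is odd and nondecreasing, and $\omega_1'-\omega_2'=\gamma\lambda(\omega_1-\omega_2)$,
$$\sum_c(\omega_c-\omega_c')D(\omega_c')=\frac{1-\lambda}2(\omega_1-\omega_2)\big(D(\omega_1')-D(\omega_2')\big)+\frac{\varsigma^2}\gamma\sum_c\omega_c'D(\omega_c')\ge0.$$
The two logarithmic terms add up to at most $\log2-\mathsf H(x_c)$, where $\mathsf H$ is the binary entropy. For a given $\sigma$, at most $\exp(\frac n2\sum_c\mathsf H(x_c))$ configurations $\sigma'$ have a given value of $(x_1,x_2)$. Summing gives $EZ^2\le4^n\mu^2e^{o(\nu n)}$. ∎

### B. Proof of Proposition 3

As in [Fri90], we combine an exponentially small second moment bound with concentration. Let $N=2\lceil e^{n(w(h)-\epsilon)}\rceil$, and let $Y$ be the average of the $N$ smallest values of $Y_\sigma$ over $\sigma\in\Sigma$.

By Lemma 4 and the Paley–Zygmund and Markov inequalities, with probability at least $e^{-\nu n}$ we have both $Z\ge EZ/2$ and $Z'\le e^{\nu n}EZ$. On this event, configurations with $Y_\sigma>2\nu n$ contribute at most $e^{-\nu n}EZ$ to $Z$. Since $Z_\sigma\le e^{o(n)}$ and $EZ=e^{nw(h)+o(n)}$, at least $N$ configurations have $Y_\sigma\le2\nu n$. Thus
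$$P(Y\le2\nu n)\ge e^{-\nu n}.\tag{12}$$

Let $\bar\ell_i$ be the average of $\ell(z_i(\sigma))$ over the $N$ minimizing configurations, so that $\sum_i\bar\ell_i=Y$. Let $Y^{ij}$ be the value of $Y$ after resampling $A_{ij}$. Given $G$, resampling changes this entry with probability at most $A_{ij}+p$, and a change moves $z_i$ and $z_j$ by $d^{-1/2}$.

Keeping the same $N$ configurations and using $(\ell')^2\le C\ell$, we get
$$(Y^{ij}-Y)_+^2\le\frac Cd\Big(\bar\ell_i+\bar\ell_j+\frac1d\Big).$$
Hence
$$V:=\sum_{i<j}E\big[(Y^{ij}-Y)_+^2\mid G\big]\le C\Big(Y+\frac nd+\Xi\Big),\qquad\Xi:=\frac1d\sum_i(\deg_i-16d)_+.$$
Split each degree into the edges to smaller and to larger indices. Each of the two resulting families is independent, so Cauchy–Schwarz and the Chernoff bound give $\log Ee^\Xi\le n/d$.

For $\vartheta>0$, the symmetrized modified log-Sobolev inequality [BLM13, Chapter 6] states that
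$$\operatorname{Ent}(e^{-\vartheta Y})\le\vartheta^2E[Ve^{-\vartheta Y}].$$
We have $E[Ye^{-\vartheta Y}]\le EY\cdot Ee^{-\vartheta Y}$. The variational formula for entropy gives
$$E[\Xi e^{-\vartheta Y}]\le\operatorname{Ent}(e^{-\vartheta Y})+Ee^{-\vartheta Y}\log Ee^\Xi.$$
So for $\vartheta$ below a small constant, $\operatorname{Ent}(e^{-\vartheta Y})\le C\vartheta^2(EY+n/d)Ee^{-\vartheta Y}$. Herbst's argument yields
$$\log Ee^{-\vartheta Y}\le-\vartheta EY+C\vartheta^2(EY+n/d).$$

By (12), the left side is at least $-3\nu n$. Taking $\vartheta$ to be a small constant, we conclude that $EY\le C\nu n$. Hence w.h.p. $Y\le\frac12nd^{-3/4}$. At least half of the $N$ minimizing configurations then have $Y_\sigma\le nd^{-3/4}$. ∎

## VII. Gapped configurations trap the dynamics when $\beta>\beta_c$

**Lemma 5.** *Let $\sigma^*$ be a configuration and $\varrho\ge2$ an integer. Suppose that every $\sigma$ within Hamming distance $\varrho$ of $\sigma^*$ satisfies*
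$$\sum_i\tfrac12\big(1-\sigma_i^*\tanh H_i(\sigma)\big)\le\varrho/8.\tag{13}$$
*Let $\theta_0=4n3^{-\varrho/2}$. Then the chain killed at distance $\varrho$ from $\sigma^*$ has principal eigenvalue at most $\theta_0$. Started within distance $\varrho/2$, it survives until time $t$ with probability at least $1-(1+t)\theta_0$.*

*Proof.* At distances between $\varrho/2$ and $\varrho$, the distance increases at rate at most $\varrho/8$ and decreases at rate at least $3\varrho/8$. So the function $\psi=1-3^{\operatorname{dist}(\sigma,\sigma^*)-\varrho}$ satisfies $\mathcal L\psi\ge0$ there. At smaller distances, $\mathcal L\psi\ge-2n3^{-\varrho/2}\ge-\theta_0\psi$.

The function $\psi$ is positive inside the ball and vanishes at distance $\varrho$. Pairing $\mathcal L\psi\ge-\theta_0\psi$ with the positive principal eigenfunction gives the first claim. The survival probability from $\sigma$ is at least $e^{-\theta_0t}\psi(\sigma)$, which gives the second. ∎

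**Proposition 4.** *Fix $h\in(0,h^*)$ and $\eta\in(0,h/3)$, and suppose that $\liminf2\hat\beta(h-3\eta)/\log\Lambda>1$. Let $\varrho=\lfloor\eta n/(4\Lambda)\rfloor$. Then w.h.p. every configuration $\sigma^*$ counted in Proposition 3 satisfies (13).*

*Proof.* Let $u,v\in\{0,\pm1\}^n$ have supports of size at most $\varrho$. Then $v^TWu$ is a sum of independent centered terms bounded by $2/\sqrt d$, with total variance at most $8\varrho^2/n$. Since $\Lambda\le2\sqrt d$, Bernstein's inequality gives
$$P(v^TWu>\eta\varrho/40)\le e^{-c\varrho\Lambda}.$$
There are only $e^{C\varrho\log\Lambda}$ pairs $(u,v)$, so w.h.p. none of these events occurs.

Let $\operatorname{dist}(\sigma,\sigma^*)\le\varrho$ and take $u=(\sigma-\sigma^*)/2$. It follows that at most $\varrho/20$ vertices have $|(W(\sigma-\sigma^*))_i|>\eta$. Also $\Lambda|m(\sigma)|\le\eta/2+o(1)$.

So all but $\varrho/20+nd^{-3/4}$ vertices have $\sigma_i^*H_i(\sigma)\ge\hat\beta(h-3\eta)$. The left side of (13) is therefore at most
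$$\varrho/20+nd^{-3/4}+ne^{-2\hat\beta(h-3\eta)}=\varrho/20+o(n/\Lambda).\qquad∎$$

*Proof of Theorem 1.* (i) Choose $h>h^*$ with $(1-\epsilon)h\le(1-\epsilon/2)h^*$. Since $w(h)<0$, Proposition 1 gives a $\delta$ such that w.h.p. every $\sigma\in\mathcal B(h,\delta)$ has $|m(\sigma)|>1-\epsilon/4$.

By Proposition 2(a), the semigroup killed on $\mathcal B(h,\delta)$ has $L^2(\pi)$ norm at most $e^{-2t/\Lambda}$. So the chain started at $\sigma$ avoids this set until time $t$ with probability at most $\pi(\sigma)^{-1/2}e^{-2t/\Lambda}$. We have
$$\log(1/\pi(\sigma))\le n\log2+n\|J\|\le n\Lambda^2.$$
The set is therefore hit by time $n\Lambda^3$, except with probability $e^{-n}$.

Next, (13) holds for $\sigma^*=\pm X$ and $\varrho=\lfloor\epsilon n/2\rfloor$. Indeed, by (4), in these balls all but $Cn/\Lambda^2$ vertices have $\sigma_i^*H_i\ge\hat\beta\Lambda/4\to\infty$. Lemma 5 now proves the claim for $t=n\Lambda^3$. The Markov property extends it to larger $t$.

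(ii) Choose $h<h^*$ and $\eta>0$ with $(1+\epsilon)(h-3\eta)>h^*$. Apply Propositions 3 and 4 and Lemma 5. In the resulting ball, $|m|\le1/\Lambda$. ∎

*Proof of Theorem 2.* For the upper bound, take $h$ slightly below $h^*/\kappa$. It is positive if $\kappa<\infty$ and negative if $\kappa=\infty$. Proposition 2 and the min-max principle give $\mathcal N(1/\Lambda)\le|\mathcal B(h,\delta)|$. By Proposition 1, for a suitable $\delta$ this is w.h.p. at most
$$e^{n(w(h)+\epsilon)}+2e^{n\mathsf H(\epsilon/2)}.$$
Let $\epsilon\to0$ and $h\uparrow h^*/\kappa$, recalling that $w(h^*/\kappa)>0$.

For the lower bound, take $h^*/\kappa<h-3\eta<h<h^*$. Propositions 3 and 4 give $e^{n(w(h)-\epsilon)}$ centers satisfying (13). A ball of radius $2\varrho=o(n)$ contains $e^{o(n)}$ points. We can therefore select $e^{n(w(h)-2\epsilon)}$ centers at mutual distance greater than $2\varrho$.

The principal eigenfunctions of their balls have disjoint, nonadjacent supports. Hence they are orthogonal both in $L^2(\pi)$ and for $\mathcal E$. By Lemma 5, each has Rayleigh quotient at most $e^{-cn/\Lambda}\le\theta$. Apply the min-max principle, and let $\epsilon\to0$ and $h\downarrow h^*/\kappa$. ∎

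**Remark 1.** Theorem 1(ii) also holds for the measure of [Ye20] with arbitrary constants $\alpha,\beta>0$. Changing $\alpha$ adds $O(\hat\beta\Lambda/n)\sum_{j\ne i}\sigma_j$ to $H_i$. Our centers satisfy $|\sum_j\sigma_j^*|\le2$, so Proposition 4 remains valid after $\varrho$ is reduced by a constant factor.

## VIII. Mixing and exact recovery when $\beta<\beta_c$

We prove Theorem 3. The Chernoff bound with parameter $\frac12\log(a/b)$, as in [Ye20], gives
$$P\big(X_i(AX)_i\le4\eta\log n\big)\le n^{2\eta\log(a/b)-(\sqrt a-\sqrt b)^2/2+o(1)}.$$
So for a small constant $\eta>0$, w.h.p. every vertex has $X_i(AX)_i\ge4\eta\log n$.

Call a vertex $i$ *wrong* if $\sigma_i\ne X_i$. For a set $I$, let $\partial I$ be the set of vertices with more than $\frac\eta2\log n$ neighbors in $I$. For a small constant $\epsilon_1>0$, two facts follow.

- If at most $3\epsilon_1n$ vertices are wrong and $i$ has at most $\eta\log n$ wrong neighbors, then $X_iH_i\ge\eta\beta\log n$.
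- If $|I|\le2\epsilon_1n$, then (4) gives $|\partial I|\le d\|W\mathbf 1_I\|^2/(\frac\eta4\log n)^2\le|I|/2$.

**Errors become sparse.** Attach an independent uniform mark in $[0,1]$ to each update. The update makes $i$ wrong exactly when the mark is at most $\frac12(1-X_i\tanh H_i)$. Let $\rho=e^{-2\eta\beta\log n}=o(1)$, and let $\mathcal U_t$ be the set of vertices whose latest mark is at most $\rho$.

Divide time into rounds of length $4\log n$. By a union bound, with probability $1-o(1)$ the following hold until time $\log^3n$: every vertex is updated in every round, $|\mathcal U_t|\le\epsilon_1n$, and $\partial\mathcal U_t=\emptyset$. For the last property, a given vertex fails at a given update time with probability at most $2^{Cd}\rho^{\eta\log(n)/2}$, which is smaller than any power of $1/n$.

Start the chain with a wrong set $I$ of size at most $\epsilon_1n$. Iterating the map $I'\mapsto I\cup\partial I'$ from $I$ produces a set $I_0\supseteq I$ with $|I_0|\le2|I|$ and $\partial I_0\subseteq I_0$. The sets $I_{j+1}:=\partial I_j$ then decrease, and they are empty once $j>\log_2n$.

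Suppose the wrong set lies in $I_j\cup\mathcal U_t$. By the first fact, an update at a vertex outside $I_{j+1}$ can make it wrong only if the mark is at most $\rho$. So the inclusion persists, and after one round it holds with $I_{j+1}$ in place of $I_j$. After $O(\log n)$ rounds the wrong set lies in $\mathcal U_t$, and every vertex has $X_iH_i\ge\eta\beta\log n$.

**Coupling.** Run two such chains with the same clocks and marks. While the last bound on the fields holds for both, an update at $i$ produces a disagreement with probability at most $4\rho\sum_j|J_{ij}|$, where $j$ ranges over the current disagreements.

Since $\rho\max_j\sum_i|J_{ij}|\le C\rho\beta\log n\to0$, the number of disagreements times $e^{t/2}$ is a supermartingale until that bound fails. So the chains coalesce by a time $t_1=O(\log^2n)$ with probability $1-o(1)$. We take $t_1$ to be a whole number of rounds.

**Part (i).** By Theorem 1(i), at time $t_0-t_1$ the chain is within distance $\epsilon_1n$ of $X$ or $-X$ with probability $1-o(1)$. Let $\mu_\pm$ be the laws at time $t_1$ of the chains started at $\pm X$. Then the law of $\sigma_{t_0}$ is within $o(1)$ of a mixture of $\mu_+$ and $\mu_-$.

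After multiplication by a uniform sign, it is within $o(1)$ of $\frac12(\mu_++\mu_-)$ for every start. Starting from $\pi$ shows that this measure is within $o(1)$ of $\pi$.

The same description shows that $e^{t_0\mathcal L}$ is within $o(1)$ of an operator of rank at most two, in the operator norm of $\ell^\infty$. Suppose that $\mathcal N(n^{-2})\ge3$. On the span of three such eigenfunctions, $e^{t_0\mathcal L}$ is a contraction with determinant $1-o(1)$, yet it sends some unit vector to a vector of norm $o(1)$. This is impossible, because every three-dimensional norm is within a factor $\sqrt3$ of a Euclidean norm. Lemma 5 at $\pm X$ gives $\mathcal N(n^{-2})\ge2$.

**Part (ii).** Suppose the chain is near $X$ at time $t_0-t_1$; the other case is symmetric. Given the clocks, the events $\{i\in\mathcal U_t\}$ at the ends of different rounds are independent, and each has probability $\rho$. At least half of $\lfloor\log n\rfloor$ such events occur with probability at most $(4\rho)^{\lfloor\log n\rfloor/2}=o(1/n)$. A union bound over $i$ finishes the proof. ∎

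## IX. Future directions

Above $\beta_c$, our results concern worst-case starts and the spectrum. They do not decide whether a uniformly random start avoids the traps at constant $\beta$ and logarithmic degree. A second question is whether the $O(n^2\Lambda^3)$ updates in Theorem 1(i) can be reduced to nearly linearly many. Finally, our argument needs $\Lambda\to\infty$, and it does not locate the threshold for bounded $\Lambda$.

## Appendix: Auxiliary lemma used in Section VI

We prove Lemma 3. Letters introduced here are local to the Appendix. Write $w=w(h)$, $T=r^2$ and $b=T+kr$.

**Parameter ranges.** As functions of $k$,
$$r'=-b,\qquad h'=-(1+b),\qquad w'=r(1+b),\qquad T'=-2rb,\qquad\Phi'=r\Phi.$$
The function $r=\phi/\Phi$ is convex, with $-1<r'<0$ [Sam53]. So $b$ is decreasing and lies in $(0,1)$. Standard tables give the following values.

| $k$ | $\Phi(k)$ | $r$ | consequence |
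|---|---|---|---|
| 0.275 | 0.60834 | 0.63145 | $w<0$ |
| 0.28 | 0.61026 | 0.62859 | $w>0$ |
| 0.51 | 0.69497 | 0.50404 | $h<0$ |

Thus $h\in[0,h^*]$ forces $k\in[0.275,0.51]$, and $h^*$ corresponds to a value $k\le0.28$. On this range $kr$ is increasing, and
$$0.254\le T\le0.4,\qquad0.173\le kr\le0.258,\qquad0.511\le b\le0.573,\qquad\Phi(k)\le0.695.$$
Comparing the derivatives above, starting from the point where $w=0$, gives
$$h\ge0.3485-2w,\qquad T\ge0.395-w,\qquad1-\Phi(k)\ge0.389-0.47w.\tag{14}$$

**Reduction to three inequalities.** Define
$$B(\omega)=\sup_s\Big[\log\frac{\Phi_2(s;\omega)}{\Phi(k)^2}-\frac{(s+h)^2}{1+\omega}\Big]+T-\log(1+\omega),$$
$$D_1(\omega)=\frac{(1-T)\omega-T\arcsin\omega}{1-\omega^2},\qquad D_2(u)=0.14+\frac w{1+u}\Big(\frac{5.02}{\arccos u}-2\Big).$$
We shall prove:

- **(I)** $B(\omega)\le-(1-\omega)D_1(\omega)$ for $|\omega|\le1/\sqrt2$.
- **(II)** $B(-u)\le(1+u)D_2(u)$ for $1/2\le u<1$.
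- **(III)** $B(u)\le-(1-u)D_2(u)$ for $1/\sqrt2\le u<1$.

These give (11) for the odd function $D$ that equals $D_1$ on $[0,1/2]$, $\min(D_1,D_2)$ on $(1/2,1/\sqrt2]$, and $D_2$ on $(1/\sqrt2,1)$.

This function is nondecreasing. First, $D_1$ increases on $[0,1/\sqrt2]$, because $T(1+\sqrt2)<1$. Second, $D_2$ is nondecreasing on $[1/2,1)$, because $(5.02/\alpha-2)/(1+\cos\alpha)$ has logarithmic derivative at most $\tan(\alpha/2)-1/\alpha<0$ for $\alpha\le\pi/3$. Third, (14) gives $D_1(1/2)\le0.128+1.37w\le D_2(1/2)$.

With $\tau=\sqrt{(1-\omega)/(1+\omega)}$, we use the standard formulas
$$\partial_s\Phi_2=2\phi(s)\Phi(s\tau),\qquad\partial_\omega\Phi_2=\frac{e^{-s^2/(1+\omega)}}{2\pi\sqrt{1-\omega^2}}.\tag{15}$$
By Prékopa's theorem $\log\Phi_2$ is concave in $s$, so it lies below its tangents.

**Proof of (I).** Let
$$R=\frac{\Phi_2(k;\omega)}{\Phi(k)^2},\qquad N=\frac{\Phi(k\tau)}{\Phi(k)},\qquad v=\frac{(1+\omega)N}R-1.$$
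The tangent at $s=k$ has slope $2rN/R$, and gives
$$B(\omega)\le\log\frac R{1+\omega}+\frac{T(\omega+v^2)}{1+\omega}.$$
So it suffices to prove
$$E+Tv^2\le\mathsf{kl}:=(1+\omega)\log\frac{1+\omega}R-(1+\omega)+R,\tag{16}$$
where, by (15),
$$E:=R-1-T\arcsin\omega=T\int_0^\omega\frac{e^{k^2z/(1+z)}-1}{\sqrt{1-z^2}}\,dz\ge0.$$
Put $u=|\omega|$ and $\mu=|1+\omega-R|$. We have $\arcsin u\le1.111u$, and the pointwise form of Pinsker's inequality gives
$$\mathsf{kl}\ge\frac{3\mu^2}{2(1+\omega+2R)}.$$

As a function of $\tau\ge0$, $N$ is concave, with
$$N(0)\ge0.719,\qquad N(1)=1,\qquad N'(1)=kr,\qquad N(3)\ge1.3.$$
For the last bound, $\Phi(3k)-1.3\Phi(k)$ is concave on $[0.275,0.51]$. It is positive at both ends, since $\Phi(0.825)>0.795$ and $\Phi(1.53)>0.936$.

*Case $\omega=u>0$.* Since $(1+z)\sqrt{1-z^2}\ge1$ on $[0,1/\sqrt2]$,
$$E\le0.53(kr)^2u^2\le0.036u^2.$$
Hence $1+Tu\le R\le1+0.47u$, and so $0.53u\le\mu\le0.746u$.

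We have $u\le(1+u)(1-\tau)\le\sqrt2u$. Concavity of $N$ then gives $0.173u\le(1+u)(1-N)\le0.4u$. Therefore
$$0\le vR=\mu-(1+u)(1-N)\le0.77\mu.$$
Also $T/R^2\le0.4/(1+0.8u)\le0.44/(1+u)$, so $Tv^2\le0.261\mu^2/(1+u)$. Since $\mathsf{kl}\ge\mu^2/(2(1+u))$, we obtain
$$\mathsf{kl}-Tv^2\ge\frac{0.239\mu^2}{1+u}\ge0.039u^2\ge E.$$

*Case $\omega=-u<0$.* Let $\rho=\mu/R=1-(1-u)/R$. Since $R\ge1-T\arcsin u\ge1-4u/9$, we have $\mu\ge5u/9$ and $\rho\ge5u/(9-4u)$. Using $1-e^{-y}\le y$ in the integral gives
$$E\le(kr)^2(\tau-1-\arcsin u)\le\frac{(kr)^2u^2}{2(1-u)}\le(kr)^2\frac{(9-4u)^2}{50(1-u)}\rho^2\le2.61(kr)^2\rho^2.$$
The last step is checked at $u=0$ and $u=1/\sqrt2$, which suffices by convexity. The second bound in this chain also gives $\mu\le(1-T)u+E\le0.827u$.

We have $1\le\tau\le3$ and $(2-\sqrt2)u\le(1-u)(\tau-1)\le u$. Concavity of $N$ then gives $0.0878u\le(1-u)(N-1)\le0.258u$. Therefore
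$$0\le-vR=\mu-(1-u)(N-1)\le0.894\mu,$$
and so $v^2\le0.8\rho^2$. Finally,
$$\frac{\mathsf{kl}}{\rho^2}\ge\frac R2+\frac\mu6\ge\frac12+\frac u6-\frac23\cdot1.111\,Tu\ge0.617-0.524T.$$
Since $kr\le0.573-T$, inequality (16) follows from
$$2.61(0.573-T)^2+1.324T\le0.617.$$
The left side is convex in $T$, and it is below $0.61$ at $T=0.254$ and at $T=0.4$.

**Proof of (II).** Let $\alpha=\arccos u\le\pi/3$. Then $\Phi_2(0;-u)=\alpha/(2\pi)$, and the tangent at $s=0$ has slope $\sqrt{2\pi}/\alpha$. Put $y=\pi\sin^2(\alpha/2)/\alpha^2$, which lies in $[9/(4\pi),\pi/4]$. The tangent bound reads
$$B(-u)\le y-\log y-\log\alpha-\frac{h\sqrt{2\pi}}\alpha-2w.$$
Here $y-\log y\le1.051$. Apply (14), together with the inequality $-\log\alpha-c/\alpha\le-1-\log c$ for $c=0.3485\sqrt{2\pi}$. This gives
$$B(-u)\le0.19+w(5.02/\alpha-2)\le(1+u)D_2(u).$$

**Proof of (III).** Let
$$\alpha=\arccos u\le\pi/4,\qquad\zeta=2\alpha/\pi\le1/2,\qquad y=(1-u)/2=\sin^2(\pi\zeta/4).$$
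The expression maximized in $B(u)$ is concave in $s$. Its derivative at $s=0$ is at least $2\phi(0)-h/(1-y)>0$, so we may restrict to $s\ge0$.

By (15), $\Phi_2$ is convex in $\arcsin\omega$. Interpolating between $\omega=0$ and $\omega=1$ gives
$$\Phi_2(s;u)\le\Phi(s)\big(1-\zeta+\zeta\Phi(s)\big).$$
The logarithm of the right side is concave on $s\ge0$. Its slope at $s=k$ is $r(1+g)$, where $g=\zeta\Phi(k)/(1-\zeta+\zeta\Phi(k))$. The tangent at $k$ gives
$$B(u)\le-w+\log\big(1-\zeta(1-\Phi(k))\big)-\log(1-y)+\frac T2\big(g^2-y(1+g)^2\big).$$

The last term is nonpositive, because $g/(1+g)\le0.7\zeta\le\sqrt y$. For the first logarithm, use $\log(1-z)\le-z-z^2/2$, then (14), and the bounds $1-\Phi(k)\ge0.3$ and $y\le\pi^2\zeta^2/16$. We obtain
$$B(u)\le-0.765w-0.389\zeta-0.07y-\log(1-y).$$
On the other hand,
$$(1-u)D_2(u)=0.28y+w\tan^2(\alpha/2)\,(5.02/\alpha-2)\le0.28y+0.754w,$$
because the coefficient of $w$ increases on $(0,\pi/4]$.

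It remains to check that $0.21y-\log(1-y)\le0.389\zeta$. The left side is convex in $\zeta$ and vanishes at $0$. At $\zeta=1/2$ it is below $0.19$, while the right side equals $0.1945$. This proves (III) and the lemma. ∎
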